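# A Sharp Convergence Threshold for the Weights in First-Order Multi-Objective Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The FORUM method for Multi-Objective Bi-Level Optimization (MOBLO) combines a dynamic barrier with a moving average of multi-gradient weights. The average is meant to stabilize the weights, but the known guarantee does not say whether the method ever settles on one trade-off. We answer this question. For polynomial step sizes $\mu_k$ and averaging coefficients $\beta_k=o(\mu_k)$, bounded runs converge on all regular problems if and only if $\sum_k\mu_k\beta_k<\infty$. The cause is an edge-of-stability effect. From an open set of states, the barrier multiplier locks onto the largest stable penalty, the iterates oscillate with period two, and the weights drift along the Pareto set according to an explicit vector field. This field depends on the objectives *outside* the feasible set, and every smooth vector field occurs for one fixed bi-level problem. In particular, with a small constant step size and $\beta_k=(k+1)^{-3/4}$, the method can circle in the Pareto set forever.

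## 1 Introduction

This paper concerns the MOBLO problem

$$\min_{\alpha\in\mathbb R^n,\ \omega\in\mathbb R^p}\ \big(F_1(\alpha,\omega),\dots,F_m(\alpha,\omega)\big)\quad\text{s.t.}\quad \omega=\omega^*(\alpha):=\arg\min_{\omega'}f(\alpha,\omega').\tag{1}$$

The Upper-Level (UL) objectives $F_i$ may be non-convex, and the Lower-Level (LL) objective $f$ is strongly convex in $\omega$. The solutions typically form an $(m-1)$-dimensional family, indexed by weights on the objectives.

Ye, Lin, Cao, Zhang and Tsang [1] introduced FORUM, a first-order method for (1). Each iteration obtains weights from a small quadratic program and averages them with the previous weights. They motivate the averaging by the need for a convergent weight sequence. Their theorem, however, only uses that consecutive weights are close, and it bounds the stationarity residual of the best iterate. Such a bound cannot detect motion along the Pareto set, where every point is stationary. We therefore ask: *do the weights converge, and if not, what moves them?*

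Our contributions are the following; see also Table 1.

- We prove convergence of the weights and the iterates when $\sum_k\mu_k\beta_k<\infty$, although $\sum_k\beta_k=\infty$ (Theorem 1).
- We exhibit a stable oscillating regime and compute its multiplier, residual and weight drift with exact leading constants (Theorem 2). The first two results also apply to the single-objective method BOME [3].
- We show that the drift can be any smooth vector field, and deduce that the summability condition is sharp (Theorem 3).

**Table 1.** Results on deterministic dynamic barrier methods. The earlier results need fewer regularity assumptions than ours.

| Work | UL objectives | Stationarity residual | Convergence of the whole sequence |
|---|---|---|---|
| BOME [3], Cao et al. [4] | $1$ | upper bound at the best iterate | not established |
| FORUM [1] | $m$ | $O(K^{-1/4})$ plus LL error, at the best of $K$ iterates | not established |
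| This paper | $m$ | exact leading term at every iterate of the oscillating regime | guaranteed exactly when $\sum\mu_k\beta_k<\infty$ |

## 2 Related Works

**Multi-Objective Bi-Level Optimization.** MGDA [7] selects weights by a minimum-norm problem, and Zhou et al. [8] proposed averaging such weights over time. MOML [9] and gMOBA [10] solve (1) with second-order derivatives of $f$. FORUM avoids these derivatives by using a dynamic barrier, which is the source of the effects studied here.

**Dynamic Barrier Methods.** Gong, Liu and Liu [2] introduced the dynamic barrier, and BOME [3] applied it to bi-level problems. Cao et al. [4] proved rates for non-convex simple bi-level problems, and stochastic versions appear in [5, 6]. Our energy function is a local version of the potential in [4], which weights the LL gap by the inverse step size. To our knowledge, neither convergence of the whole sequence nor the asymptotic size of the multiplier was known for these methods.

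**Edge of Stability.** Gradient descent often runs at the boundary of linear stability [11], which Damian et al. [12] explain by self-stabilization. The closest analysis to ours is that of Lyu, Li and Arora [13]. For scale-invariant losses, they reduce the oscillation to a planar Hamiltonian system and derive a gradient flow that reduces sharpness. We use the same type of first integral. Gan [14] treats the oscillation as a flip bifurcation, and Berthier [15] derives its slow damping perturbatively. In our setting the self-tuning quantity is a Lagrange multiplier, the oscillation is controlled for infinite time, and the drift need not be a gradient flow.

## 3 The FORUM Iteration

### 3.1 Reformulation

Write $z=(\alpha,\omega)$ and $q(z)=f(z)-f(\alpha,\omega^*(\alpha))$. The feasible set of (1) is the manifold $\mathcal M=\{q=0\}$. On it the objectives are $\Phi_i(\alpha)=F_i(\alpha,\omega^*(\alpha))$. For $\lambda$ in the simplex $\Delta^{m-1}$, put $F_\lambda=\sum_i\lambda_iF_i$ and $\Phi_\lambda=\sum_i\lambda_i\Phi_i$. Let $G(z)$ be the matrix with columns $\nabla F_i(z)$, and let $E=\{\xi\in\mathbb R^m:\sum_i\xi_i=0\}$.

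### 3.2 Update Rule

At iteration $k$, a few LL gradient steps give an approximation $w_k$ of $\nabla q(z_k)$. For a fixed $\rho>0$, define

$$\nu_k(\lambda)=\max\Big\{\rho-\frac{\langle G(z_k)\lambda,w_k\rangle}{|w_k|^2},\,0\Big\},\qquad d_k(\lambda)=-G(z_k)\lambda-\nu_k(\lambda)w_k,$$

with $\nu_k(\lambda)=0$ if $w_k=0$. The method is

$$\hat\lambda_k\in\arg\min_{\lambda\in\Delta^{m-1}}\ \tfrac12|d_k(\lambda)|^2-\chi\rho\,\nu_k(\lambda)|w_k|^2,\tag{2}$$

$$\lambda_{k+1}=(1-\beta_k)\lambda_k+\beta_k\hat\lambda_k,\qquad z_{k+1}=z_k+\mu_kd_k,\tag{3}$$

where $d_k=d_k(\lambda_{k+1})$ and $\nu_k=\nu_k(\lambda_{k+1})$.

The formulas in [1] have $\chi=\frac12$. The exact dual of the direction-finding problem with constraint $\langle w_k,d\rangle\le-\rho|w_k|^2$ has $\chi=1$. All our results hold for both values. For $m=1$ the method is BOME. The residual studied in [1, 3] is

$$\mathcal K_k=|G(z_k)\lambda_{k+1}+\nu_k\nabla q(z_k)|^2 .$$

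## 4 Analysis

### 4.1 Convergence Analysis

**Assumption 1.** The functions $F_i$ and $f$ are $C^\infty$, $\nabla f$ is Lipschitz, and $f(\alpha,\cdot)$ is strongly convex uniformly in $\alpha$.

Then $q$ is smooth, and $q(z)\asymp|\nabla q(z)|^2\asymp|\omega-\omega^*(\alpha)|^2$.

**Assumption 2.** We have $\mu_k=\mu_0(k+1)^{-a}$ and $\beta_k=(k+1)^{-b}$, with $0<\mu_0\le\frac12$ and $0\le a<b\le1$. Moreover, $|w_k-\nabla q(z_k)|\le\mu_k^2|\nabla q(z_k)|$.

The last condition holds after $O(\log(1/\mu_k))$ LL gradient steps started at $\omega_k$. The condition $a<b$ means $\beta_k/\mu_k\to0$, and the analysis in [1] also needs this ratio to be small.

**Definition 1.** A pair $(z,\lambda)\in\mathcal M\times\Delta^{m-1}$ is *stationary* if $\nabla\Phi_\lambda(\alpha)=0$. It is *regular* if in addition:

- (R1) $\nabla^2\Phi_\lambda(\alpha)\succ0$;
- (R2) the vectors $\nabla\Phi_i(\alpha)$ are affinely independent;
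- (R3) $G(z)\lambda\ne0$.

A problem is *regular* if all its stationary pairs are regular.

Condition (R2) makes the weights unique. Condition (R3) says that the LL constraint has a nonzero multiplier. The weights may lie on the boundary of the simplex.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $a+b>1$, and let $(z_k)$ be bounded. Then $(z_k,\lambda_k)$ has a stationary accumulation point. If some accumulation point $(\bar z,\bar\lambda)$ is regular, then*

$$(z_k,\lambda_k)\to(\bar z,\bar\lambda),\qquad q(z_k)=O(\mu_k^2),\qquad \frac1K\sum_{K\le k<2K}\mathcal K_k=O(\mu_K).$$

*If also $a\le\frac23$ and all entries of $\bar\lambda$ are positive, then $|\lambda_k-\bar\lambda|=O(k^{1-a-b})$.*

The proof is in Appendix A. The weights can move by order $\beta_k\sqrt{\mu_k}$ per step, which need not be summable. The proof shows that these moves cancel up to order $\beta_k\mu_k$.

### 4.2 Drift Analysis

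By (R1), a regular pair lies on a smooth branch $(z^*(\lambda),\lambda)$ of solutions of $\nabla\Phi_\lambda=0$, defined for nearby $\lambda$ in the affine hull of the simplex. At $z^*(\lambda)$ define

$$g=G\lambda,\qquad u=-g/|g|,\qquad J=G|_E,\qquad \Sigma=J^\top(I-uu^\top)J .$$

The vector $u$ is normal to $\mathcal M$, so (R2) makes $\Sigma$ positive definite on $E$.

Let $p\ge2$. Let $H$ be the restriction of $\nabla^2q$ to the normal space, and let $H_\perp$ be its compression to the orthogonal complement of $u$ in that space. Let $\Lambda$ be the largest eigenvalue of $H_\perp$, with unit eigenvector $v$. Put

$$\ell=H_\perp^{-1}(I-uu^\top)Hu,\qquad h=\frac{2}{\Lambda\langle u,H^{-1}u\rangle},\qquad \gamma=4\big(1+|\ell|^2+4\langle\ell,v\rangle^2\big)-h .$$

**Definition 2.** A regular pair is *damped* if $\Lambda$ is simple and $\gamma>0$. Its *drift* is

$$V(\lambda)=\frac{\Lambda|g|}{2}\,\Sigma^{-1}\Big[(1-\chi)J^\top u-J^\top(uv^\top+vu^\top)J\,\Sigma^{-1}J^\top v\Big]\in E.\tag{4}$$

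By eigenvalue interlacing, $\gamma>0$ whenever the largest eigenvalue of $H$ is less than twice the second largest.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $a<\frac23$. Let $z^*$ be a smooth branch of damped pairs over a compact convex set $\mathcal L$, which lies in the relative interior of $\Delta^{m-1}$ and has the same dimension. Put*

$$\tau_k=\sqrt{\mu_k}+\frac{\beta_k}{\mu_k}+\frac1{k\mu_k^{3/2}} .$$

*There is $\tau_*>0$ with the following property. If $\tau_{k_0}\le\tau_*$, there is an open set of states $(z_{k_0},\lambda_{k_0})$, projecting onto the relative interior of $\mathcal L$, from which the following hold until $\lambda_k$ leaves $\mathcal L$.*

*(i) With $\Lambda,g,v$ evaluated at $\lambda_k$, we have $|z_k-z^*(\lambda_k)|=O(\tau_k\sqrt{\mu_k})$ and*

$$\mu_k\nu_k=\frac2\Lambda+O(\sqrt{\mu_k}),\qquad d_k=\pm(-1)^k|g|\sqrt{\frac{\rho\Lambda\mu_k}{2}}\,\big(v+O(\tau_k)\big).$$

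*In particular, $\mathcal K_k=\frac12\rho\Lambda|g|^2\mu_k\,(1+O(\tau_k))$.*

*(ii) There are points $\xi_k=\lambda_k+O(\beta_k/\sqrt{\mu_k})$ such that*

$$\xi_{k+1}=\xi_k+\rho\mu_k\beta_k\big(V(\xi_k)+O(\tau_k)\big).\tag{5}$$

*The number $\tau_*$ and the implied constants depend only on $\rho$, $\mathcal L$ and the problem near the branch.*

The proof is in Appendix B. Part (i) says that the barrier selects the penalty $\nu$ at which gradient descent on $F_\lambda+\nu q$, restricted to directions orthogonal to $u$, loses stability. Part (ii) says that the weights follow $\dot\lambda=V(\lambda)$ on the clock $\sum\rho\mu_k\beta_k$. For $a<\frac23$, the residual rate in Theorem 1 is therefore attained, and so is the rate for the weights when $V(\bar\lambda)\neq0$.

### 4.3 Sharpness of the Threshold

Formula (4) involves derivatives of the $F_i$ normal to $\mathcal M$. These can be changed without changing problem (1). Call a problem *standard* if $n=m$, $p=2$, and

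$$f=\tfrac12|\omega|^2,\qquad \Phi_i(\alpha)=\tfrac12|\alpha-\mathbf e_i|^2,$$

where the $\mathbf e_i$ are the coordinate vectors. All standard problems have the same feasible set and the same objective values on it.

**Theorem 3.** *(i) Let $m\ge2$. Every smooth field $V_0:\Delta^{m-1}\to E$ is the drift of a standard problem whose stationary pairs are all damped.*

*(ii) Let $m=3$, and take a schedule from Assumption 2 with $a+b\le1$ and $\mu_0$ sufficiently small. There are a regular standard problem and a nonempty open set of initial points $z_0$ from which the run is bounded, while $\lambda_k$ and $\alpha_k$ wind infinitely often around the center of the simplex at a distance bounded away from zero.*

Thus convergence is guaranteed exactly when $a+b>1$, that is, when $\sum\mu_k\beta_k<\infty$. The exponents $(\frac12,\frac34)$ in the finite-horizon theorem of [1] lie on the convergent side. The exponents $(0,\frac34)$ in its synthetic experiment lie on the other side. If $a>0$, the circling runs also satisfy $\mathcal K_k\to0$ and $q(z_k)\to0$, so these two measures do not reveal the failure.

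## 5 Synthetic MOBLO: Proof of Theorem 3

**Prescribing the drift.** Choose $B\in E$ with $|B|^2=\frac12$ and a smooth map $A:\mathbb R^m\to E$. Set

$$F_i(\alpha,\omega)=\tfrac12|\alpha-\mathbf e_i|^2-\omega_1+\big\langle \mathbf e_i-\alpha,\ \omega_1A(\alpha)+\omega_2B\big\rangle .$$

With $f=\frac12|\omega|^2$ this problem is standard. Since $f$ does not depend on $\alpha$, FORUM computes $w_k=\nabla q(z_k)$ exactly.

The stationary pairs are given by $z^*(\lambda)=(\lambda,0,0)$. At each of them,

$$u=-g=(0,1,0),\qquad v=(0,0,1),\qquad H=I,\qquad J\xi=(-\xi,\langle A,\xi\rangle,\langle B,\xi\rangle).$$

Hence each pair is regular, with $\Lambda=1$, $\ell=0$ and $\gamma=2$. Moreover, $\Sigma=I+BB^\top$ and $\Sigma^{-1}B=\frac23B$. Formula (4) becomes

$$2\Sigma V(\lambda)=\Big[\big(\tfrac23-\chi\big)I-\tfrac23BB^\top\Big]A(\lambda).$$

The eigenvalues of the bracket belong to $\{\frac23-\chi,\frac13-\chi\}$, so it is invertible. Solving for $A$ and extending it smoothly to $\mathbb R^m$ proves (i).

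**A cycle.** Let $m=3$, and use polar coordinates $(R,\varphi)$ about the center of the simplex. Let $\mathcal L=\{R\le\frac25\}$. Choose $V_0$ to be $\dot R=\frac14-R$, $\dot\varphi=1$ on $\{R\ge\frac18\}$. Taking $\mu_0$ small and then $k_0$ large makes $\tau_{k_0}$ as small as we wish.

Start in the open set of Theorem 2, at a state $(z^\circ,\lambda^\circ)$ with $\lambda^\circ$ on the circle $R=\frac14$. Put $h_k=\rho\mu_k\beta_k$. By (5), the polar coordinates of $\xi_k$ satisfy

$$|R_{k+1}-\tfrac14|\le(1-h_k)|R_k-\tfrac14|+Ch_k\tau_k,\qquad \varphi_{k+1}-\varphi_k=h_k(1+O(\tau_k)).$$

By induction $R_k=\frac14+O(\tau_{k_0})$, so the weights never leave $\mathcal L$. Since $\sum h_k=\infty$, we have $\varphi_k\to\infty$. Both $\lambda_k$ and $\alpha_k$ stay within $O(\tau_k)$ of $\xi_k$.

**Starting at $k=0$.** Write $z^\circ=(\alpha^\circ,\omega^{k_0})$, where $|\omega^{k_0}|<\frac12$. For $k<k_0$ put $\omega^k=(2^{k_0-k},0)$. Using bump functions with disjoint supports in $\{|\omega|>1\}$, make $F_i$ affine near $(\alpha^\circ,\omega^k)$ with gradient

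$$\big(\mathbf e_i-\lambda^\circ,\ (\omega^k-\omega^{k+1})/\mu_k\big).$$

Nothing changes near $\mathcal M$. If $\rho\mu_0<\frac12$, then near these points $\nu_k(\lambda)=0$ for all $\lambda$, and so $\hat\lambda_k=\lambda^\circ$. Since $\beta_0=1$, we get $\lambda_1=\dots=\lambda_{k_0}=\lambda^\circ$. The first $k_0$ steps therefore translate a neighborhood of $(\alpha^\circ,\omega^0)$ onto a neighborhood of $z^\circ$. This proves (ii). ∎

## 6 Conclusion

On regular problems, weight averaging guarantees that bounded runs of FORUM converge exactly when $\sum\mu_k\beta_k<\infty$. Beyond this threshold, an oscillation created by the barrier can carry the weights along the Pareto set, in a direction set by objective values at infeasible points. Theorem 2 concerns an open set of states, and we do not claim that every run enters it. The cases $\gamma\le0$ and $\beta_k\gtrsim\mu_k$ remain open.

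# Appendix

We write $\Delta x_k=x_{k+1}-x_k$. The positive constants $c$ and $C$ may change from line to line.

## A Convergence Analysis

### A.1 Lemmas

Let $M(\alpha)$ be the Jacobian of $\alpha\mapsto(\alpha,\omega^*(\alpha))$. Its columns span the tangent space of $\mathcal M$.

**Lemma 1.** *For $z_k$ in a bounded set and $\lambda\in\Delta^{m-1}$, we have $\nu_k(\lambda)|w_k|+|d_k(\lambda)|\le C$ and*

$$|M(\alpha_k)^\top w_k|\le C|w_k|(|w_k|+\mu_k^2),\qquad |\nabla\Phi_\lambda(\alpha_k)|\le C(|d_k(\lambda)|+|w_k|+\mu_k^2).$$

*Also $\sqrt{\mathcal K_k}=|d_k|+O(\mu_k^2)$.*

*Proof.* The first and last claims follow from $\nu_k(\lambda)|w_k|\le\rho|w_k|+|G(z_k)\lambda|$.

Let $z'=(\alpha_k,\omega^*(\alpha_k))$, so that $|z_k-z'|\asymp|w_k|$. Since $\nabla q$ vanishes on $\mathcal M$, we have $M^\top\nabla^2q(z')=0$. Expanding $\nabla q$ at $z'$ gives the bound on $M^\top w_k$. Finally,

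$$\nabla\Phi_\lambda(\alpha_k)=M^\top G(z')\lambda=-M^\top d_k(\lambda)-\nu_k(\lambda)M^\top w_k+O(|w_k|).\qquad∎$$

Now fix a branch $z^*$ of regular pairs over a compact set $\mathcal L\subset\Delta^{m-1}$. Evaluate $g,u,J,\Sigma$ and $Dz^*$ at $\lambda_k$, and define

$$e_k=z_k-z^*(\lambda_k),\qquad s_k=|d_k|+|w_k|+|e_k|,\qquad r_k=\frac{\beta_k}{(1-\beta_k)\mu_k},$$

$$\Sigma_k=\Sigma-r_kJ^\top Dz^*,\qquad \xi_k=\lambda_k-r_k\Sigma_k^{-1}J^\top e_k .$$

The sequence $r_k$ decreases to zero. By (3),

$$\Delta\lambda_k=r_k\mu_k(\hat\lambda_k-\lambda_{k+1}).\tag{6}$$

The next lemma shows that passing from $\lambda_k$ to $\xi_k$ removes the first-order motion of the weights.

**Lemma 2.** *There is $\varepsilon_0>0$ such that the following hold if $\lambda_k\in\mathcal L$ and $|e_k|,\mu_k,r_k\le\varepsilon_0$.*

*(a) For all $\lambda\in\Delta^{m-1}$, $|\hat\lambda_k-\lambda|\le C(|d_k(\lambda)|+|w_k|)$. Moreover, $|\Delta\lambda_k|\le C\beta_ks_k$ and $s_k\le C(|d_k|+|w_k|+\mu_k^2)$.*

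*(b) There is $\zeta_k\in E$ in the normal cone of the simplex at $\hat\lambda_k$, with $|\zeta_k|\le Cs_k$, such that*

$$R_k:=\hat\lambda_k-\lambda_{k+1}-\Sigma^{-1}(J^\top d_k-\zeta_k)=O(s_k^2+|w_k|).$$

*(c) We have*

$$\Delta\xi_k=r_k\mu_k\Sigma_k^{-1}(\Sigma R_k-\zeta_k)+O\big(\beta_k^2s_k^2+|e_{k+1}|(\beta_ks_k+|\Delta r_k|)\big).$$

*Proof.* (a) Let $J_k=G(z_k)|_E$ and $n_k=w_k/|w_k|$, with $n_k=0$ if $w_k=0$. The objective in (2) equals

$$\min_{\nu\ge0}\Big\{\tfrac12|G(z_k)\lambda+\nu w_k|^2-\rho\nu|w_k|^2\Big\}+(1-\chi)\rho|w_k|^2\nu_k(\lambda).$$

It is convex, and its subgradients along $E$ have the form $-J_k^\top(d_k(\lambda)+(1-\chi)\rho\vartheta'w_k)$ with $\vartheta'\in[0,1]$. Also, for some $\vartheta\in[0,1]$,

$$d_k(\hat\lambda_k)-d_k(\lambda)=-(I-\vartheta n_kn_k^\top)J_k(\hat\lambda_k-\lambda).$$

The optimality condition for (2) therefore gives a normal vector $\zeta_k$ with

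$$J_k^\top(I-\vartheta n_kn_k^\top)J_k(\hat\lambda_k-\lambda)=J_k^\top\big(d_k(\lambda)+(1-\chi)\rho\vartheta'w_k\big)-\zeta_k.\tag{7}$$

Since $|w_k|\le C|e_k|$, Lemma 1 gives, for $\xi\in E$,

$$M^\top(I-n_kn_k^\top)J_k\xi=\sum_i\xi_i\nabla\Phi_i(\alpha_k)+O(\varepsilon_0|\xi|).$$

By (R2), the matrix in (7) is thus uniformly positive definite. Pair (7) with $\hat\lambda_k-\lambda$ and use $\langle\zeta_k,\hat\lambda_k-\lambda\rangle\ge0$. This proves the first bound.

Taking $\lambda=\lambda_{k+1}$ and using (6) gives $|\Delta\lambda_k|\le C\beta_k(|d_k|+|w_k|)$. By (R1), $|e_k|\le C(|\nabla\Phi_{\lambda_k}(\alpha_k)|+|w_k|)$. Lemma 1 at $\lambda_{k+1}$ now bounds $s_k$.

(b) Equation (7) gives $|\zeta_k|\le Cs_k$. Hence $R_k=O(s_k)$, and we may assume that $s_k$ is small. At both $\lambda=\lambda_{k+1}$ and $\lambda=\hat\lambda_k$, we have $d_k(\lambda)=O(s_k)$ and $G(z_k)\lambda=g+O(s_k)$. By (R3), both multipliers are positive. So (7) holds at $\lambda=\lambda_{k+1}$ with $\vartheta=\vartheta'=1$. Moreover,

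$$\nu_kw_k=-g-d_k+O(|e_k|+|\Delta\lambda_k|).\tag{8}$$

Thus $n_k=u+O(s_k)$, and the matrix in (7) is $\Sigma+O(s_k)$. Inverting it proves (b).

(c) By (6) and (b),

$$\Sigma\Delta\lambda_k=r_kJ^\top\mu_kd_k+r_k\mu_k(\Sigma R_k-\zeta_k).$$

Substitute $\mu_kd_k=\Delta e_k+Dz^*\Delta\lambda_k+O(|\Delta\lambda_k|^2)$. With $B_k=r_k\Sigma_k^{-1}J^\top$, this gives

$$\Delta\lambda_k-B_k\Delta e_k=r_k\mu_k\Sigma_k^{-1}(\Sigma R_k-\zeta_k)+O(\beta_k^2s_k^2).$$

The left side equals $\Delta\xi_k+(\Delta B_k)e_{k+1}$, and $|\Delta B_k|\le C(|\Delta\lambda_k|+|\Delta r_k|)$. ∎

### A.2 Proof of Theorem 1

The hypotheses imply $0<a<1$, so $\mu_{k+1}=\mu_k(1-o(\mu_k))$. By induction, any nonnegative sequence satisfies

$$y_{k+1}\le(1-c\mu_k)y_k+C\mu_k^2\ \text{ for large }k\quad\Longrightarrow\quad y_k=O(\mu_k).\tag{9}$$

**Step 1: A stationary accumulation point.** The definition of $\nu_k$ gives

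$$\langle w_k,d_k\rangle\le-\rho|w_k|^2,\qquad \langle G(z_k)\lambda_{k+1},d_k\rangle=-|d_k|^2+\rho\nu_k|w_k|^2 .$$

Write $q_k=q(z_k)$. By smoothness, Assumption 2 and Lemma 1, for large $k$,

$$\Delta q_k\le-\tfrac\rho2\mu_k|w_k|^2+C\mu_k^2|d_k|^2,\tag{10}$$

$$F_{\lambda_{k+1}}(z_{k+1})-F_{\lambda_{k+1}}(z_k)\le-\tfrac12\mu_k|d_k|^2+C\mu_k|w_k|.\tag{11}$$

By (9) and (10), $q_k=O(\mu_k)$. Summing (11) then gives

$$\sum_{k<K}\mu_k|d_k|^2\le C+C\sum_{k<K}(\beta_k+\mu_k^{3/2})=o\Big(\sum_{k<K}\mu_k\Big).$$

Hence $\liminf|d_k|=0$, and Lemma 1 provides a stationary accumulation point.

**Step 2: A local energy.** Let $(\bar z,\bar\lambda)$ be a regular accumulation point. Apply Lemma 2 on a small closed neighborhood $\mathcal L$ of $\bar\lambda$ in the simplex. Fix a small $\varrho>0$. Take $k_0$ along a subsequence converging to $(\bar z,\bar\lambda)$; below, $o(1)$ refers to $k_0\to\infty$.

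Let $k_1\le\infty$ be the first $k\ge k_0$ with $|\lambda_k-\bar\lambda|>\varrho$ or $|e_k|>\varepsilon_0$. We consider $k_0\le k<k_1$. Steps have length $o(1)$, so the local expansions below are also valid at $k_1$.

Put $U_k=F_{\lambda_k}(z_k)-F_{\lambda_k}(z^*(\lambda_k))$. If $\varepsilon_0$ is small, (R1) gives a constant $c_0>0$ with

$$c_0|e_k|^2-C|w_k|\le U_k\le C|e_k|^2+C|w_k| .$$

By stationarity, the gradient of $\lambda\mapsto F_\lambda(z)-F_\lambda(z^*(\lambda))$ is given by the differences $F_i(z)-F_i(z^*(\lambda))$. The change of weights thus contributes $O(\beta_ks_k^2)$ to $\Delta U_k$. Since $\Delta(1/\mu_k)\to0$, (10) and (11) yield

$$\Delta U_k\le-\tfrac12\mu_k|d_k|^2+C\mu_k|w_k|+C\beta_ks_k^2,\qquad \Delta(q_k/\mu_k)\le-c|w_k|^2+C_1\mu_k|d_k|^2 .$$

Choose $\theta>0$ with $\theta C_1\le\frac14$ and $\theta\sup_kq_k/\mu_k\le c_0\varepsilon_0^2/4$. Define

$$\mathcal E_k=U_k+\theta q_k/\mu_k+\theta'\mu_k .$$

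For a large constant $\theta'$, Young's inequality gives

$$c_0|e_k|^2+c(|w_k|^2/\mu_k+\mu_k)\le\mathcal E_k\le C(|e_k|^2+|w_k|^2/\mu_k+\mu_k).\tag{12}$$

Use $\beta_k=o(\mu_k)$, the bound on $s_k$ in Lemma 2(a), and Young's inequality again. We obtain

$$\Delta\mathcal E_k\le-c\mu_k|d_k|^2-c|w_k|^2+C\mu_k^2\le-c\mu_k\big(s_k^2+|w_k|+\mathcal E_k\big)+C\mu_k^2.\tag{13}$$

Therefore $\mathcal E_k\le\max\{\mathcal E_{k_0},C\mu_{k_0}\}\le c_0\varepsilon_0^2/4+o(1)$. By (12), the exit at $k_1$ cannot be caused by $e_k$.

Multiply (13) by the decreasing sequence $\beta_k/\mu_k$ and sum by parts. With $\sigma_k=\beta_k(s_k^2+|w_k|)+|e_{k+1}||\Delta r_k|$, we get

$$\sum_{k_0\le k<k_1}\sigma_k\le Cr_{k_0}\Big(\mathcal E_{k_0}+\sup_{k_0\le k<k_1}|e_{k+1}|\Big)+C\sum_{k\ge k_0}\mu_k\beta_k=o(1).\tag{14}$$

**Step 3: The weights stay close.** Put $\eta_k=r_k\mu_k\zeta_k$ and $\bar\Sigma=\Sigma(\bar\lambda)$. Note that $|e_{k+1}|\le Cs_k$. For $r_{k_0}\le\varrho$, Lemma 2 gives

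$$\bar\Sigma\Delta\xi_k=-\eta_k+O(\varrho|\eta_k|+\sigma_k),\qquad |\eta_k|s_k\le C\sigma_k,\qquad |\hat\lambda_k-\xi_k|\le Cs_k.\tag{15}$$

Also $|\xi_k-\bar\lambda|\le\varrho+o(1)$.

We bound $\sum|\eta_k|$ by the interior-point argument used for reflected paths [16]. Let $\lambda^c$ be the center of the simplex. A ball about $\lambda^c$ lies in the simplex, so $\langle\eta_k,\hat\lambda_k-\lambda^c\rangle\ge c|\eta_k|$. By (15),

$$\langle\bar\Sigma\Delta\xi_k,\bar\lambda-\lambda^c\rangle\le-(c-C\varrho)|\eta_k|+C\sigma_k .$$

For small $\varrho$, summation gives $\sum|\eta_k|\le C\varrho+o(1)$.

Next, $\langle\eta_k,\hat\lambda_k-\bar\lambda\rangle\ge0$ implies $\langle\eta_k,\xi_k-\bar\lambda\rangle\ge-C\sigma_k$. We also have $|\Delta\xi_k|^2\le C\sigma_k$. So $Q_k=\langle\bar\Sigma(\xi_k-\bar\lambda),\xi_k-\bar\lambda\rangle$ satisfies

$$\Delta Q_k\le C\varrho^2|\eta_k|+C\sigma_k .$$

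Hence $Q_k\le C\varrho^3+o(1)$ up to time $k_1$, with $C$ independent of $\varrho$. For small $\varrho$ and large $k_0$, this forces $|\lambda_k-\bar\lambda|\le\varrho/2$. Thus $k_1=\infty$. Since $\varrho$ can be arbitrarily small, $\lambda_k\to\bar\lambda$.

**Step 4: Rates.** By (9) and (13), $\mathcal E_k=O(\mu_k)$. By (12), $e_k=O(\sqrt{\mu_k})$ and $q_k=O(\mu_k^2)$, so $z_k\to\bar z$. Summing (13) over $K\le k<2K$ gives $\sum|d_k|^2=O(1+K\mu_K)$. With Lemma 1, this is the residual bound.

If $\bar\lambda$ has positive entries, then for large $k$, $\zeta_k\ne0$ forces $s_k\ge c$. So $|\eta_k|\le C\sigma_k$. Now (14) and (15) give

$$|\lambda_k-\bar\lambda|=O(r_k\sqrt{\mu_k}+k^{1-a-b}).$$

The first term is $O(k^{a/2-b})$, which is $O(k^{1-a-b})$ when $a\le\frac23$. ∎

## B Drift Analysis

### B.1 Lemmas

The first lemma turns weak linear damping into a Lyapunov function on a neighborhood of fixed size. All its data are smooth in a parameter $\mathsf p$, which ranges over a compact set.

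**Lemma 3.** *Let $S(Z)=Z+\delta\mathcal V(Z)+O(\delta^2)$ be a planar map, smooth in $(Z,\mathsf p,\delta)$. Suppose that $\mathcal V(Z^0)=0$, that $D\mathcal V(Z^0)$ is invertible, and that $\mathcal V$ has a first integral $\mathcal I$ with a nondegenerate minimum at $Z^0$. Then $S$ has a smooth fixed point $Z^*=Z^0+O(\delta)$, and*

$$\det DS(Z^*)=1-\Gamma(\mathsf p)\delta^2+O(\delta^3)$$

*with $\Gamma$ continuous. If $\Gamma>0$, there is a function $W\asymp|Z-Z^*|^2$ such that, on a fixed neighborhood of $Z^0$ and for small $\delta$,*

$$W\circ S\le(1-c\delta^2)W,$$

*and $\sqrt W$ is Lipschitz in $(Z,\mathsf p,\delta)$.*

*Proof.* The implicit function theorem, applied to $(S(Z)-Z)/\delta$, gives $Z^*$. Translate $S$ by $Z^*$, and translate $\mathcal V$ and $\mathcal I$ by $Z^0$. The expansion of $S$ keeps its form. We may assume $\mathcal I(0)=0$.

Write $A_\delta=DS(0)=I+\delta B_\delta$, and let $\mathcal I_2$ be the quadratic part of $\mathcal I$. The linear field $B_0$ conserves $\mathcal I_2$. In a basis orthonormal for $\mathcal I_2$, the matrix $B_0$ is therefore skew and nonzero. In particular $\operatorname{tr}B_0=0$, which gives the expansion of the determinant.

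Put $Q_\delta(Z)=\det[Z,B_\delta Z]$. Then $Q_0=\kappa\mathcal I_2$ with $\kappa\ne0$. Since $A_\delta$ and $B_\delta$ commute, $Q_\delta(A_\delta Z)=(\det A_\delta)Q_\delta(Z)$. Define

$$W=\mathcal I-\mathcal I_2+Q_\delta/\kappa .$$

The smooth function $W\circ S-(\det A_\delta)W$ is $O(|Z|^3)$ for each $\delta$, by the identity for $Q_\delta$. It is $O(\delta^2)$ for each $Z$, because $\langle\nabla\mathcal I,\mathcal V\rangle=0$. By Taylor's theorem it is $O(\delta^2|Z|^3)$, which gives the contraction for small $|Z|$. All first derivatives of $W$ are $O(\sqrt W)$, so $\sqrt W$ is Lipschitz. ∎

We now describe the motion normal to $\mathcal M$. Let $N(\pi)$ be a smooth orthonormal frame of the normal space at $\pi\in\mathcal M$. For $\mathsf p=(\pi,\lambda,\mu)$ and $Y\in\mathbb R^p$, evaluate $g$ and $\Lambda$ at $\lambda$ and put

$$z=\pi+\mu|g|N(\pi)Y,\qquad \hat g=\frac{N^\top G(z)\lambda}{|g|},\qquad \hat w=\frac{2N^\top\nabla q(z)}{\Lambda\mu|g|},\tag{16}$$

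$$\hat\nu=\epsilon-\frac{\langle\hat g,\hat w\rangle}{|\hat w|^2},\qquad \mathcal T(Y;\mathsf p,\epsilon)=Y-\hat g-\hat\nu\hat w .$$

Here $\epsilon=\delta^2$ is an independent parameter. Since $\nabla q(\pi)=0$, these maps extend smoothly to $\mu=0$ wherever $\hat w\ne0$. Let $\mathcal P_0=\{(z^*(\lambda),\lambda,0):\lambda\in\mathcal L\}$. As $\mathcal L$ is convex, we can choose $v$ and all frames smoothly in $\lambda$. A subscript $+$ denotes the image under $\mathcal T$.

**Lemma 4.** *For $\mathsf p$ near $\mathcal P_0$ and small $\delta$, there are local coordinates $(x,y,\psi)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$ for $Y$, smooth in $(Y,\mathsf p,\epsilon)$, with the following properties. Let $Z=(x,y)/\delta$, and suppose $|Z|\le2$ and $|\psi|\le\delta^2$.*

*(a) There is a map $P_\delta(Z)$, smooth in $(Z,\mathsf p,\delta)$ and with $P_0(Z)=(Z_1,-Z_2)$, such that*

$$|\psi_+|\le(1-c)|\psi|+C\delta^3,\qquad Z_+=P_\delta(Z)+O(|\psi|+\delta^3).$$

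*(b) The map $S=P_\delta\circ P_\delta$ satisfies the hypotheses of Lemma 3 with $\Gamma>0$. On $\mathcal P_0$ we have $Z^0=(0,1)$ and $\Gamma=2\gamma$.*

*(c) If $|\pi-z^*(\lambda)|+\mu=O(\delta)$, then $\hat\nu$ and $|\hat w|$ are $1+O(\delta)$, and $N(\mathcal T(Y)-Y)=-yv+O(\delta^2)$.*

*Proof.* **The map on $\mathcal P_0$.** Identify the normal space with $\mathbb R^p$. Then $\hat g=-u$ and $\hat w=\hat HY$, where $\hat H=2H/\Lambda$. Let $\hat H_\perp=2H_\perp/\Lambda$. Decompose orthogonally

$$\hat w=\varkappa u+w^\perp,\qquad w^\perp=yv+y',\qquad \ell=\ell_1v+\ell',$$

and put $x=\varkappa-1-\langle\ell,w^\perp\rangle$. Then $\mathcal T(Y)-Y=\phi u-\hat\nu w^\perp$, where

$$\phi=\frac{|w^\perp|^2}{\varkappa^2+|w^\perp|^2}-\epsilon\varkappa,\qquad \hat\nu=\frac{1-\phi}{\varkappa}.$$

The Schur complement formula gives $\langle u,\hat Hu\rangle-\langle\ell,\hat H_\perp\ell\rangle=h$. So, exactly,

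$$x_+=x+h\phi,\qquad w^\perp_+=w^\perp+\hat H_\perp(\phi\ell-\hat\nu w^\perp).\tag{17}$$

For $\epsilon=0$, the $x$-axis consists of fixed points, with Jacobian $\operatorname{diag}(1,I-\hat H_\perp/\varkappa)$. The simple eigenvalue $1-2/\varkappa$ crosses $-1$ transversally at $\varkappa=1$. At that point the $y'$-block has norm less than one.

**Nearby parameters.** For $\epsilon=0$, the curve of fixed points persists: solve $\hat w+\varkappa\hat g=0$ for $Y$ by the implicit function theorem. The crossing point persists too. Center the coordinates there, split the Jacobian by its spectral projections, and straighten the curve of fixed points. This extends $(x,y,y')$ smoothly to $\mathsf p$ near $\mathcal P_0$.

Give $x,y$ weight one and $y',\epsilon$ weight two. Let $O_j$ denote terms of weight at least $j$. Since the $x$-axis is fixed when $\epsilon=0$,

$$\begin{aligned}x_+&=x+a_1y^2+a_2xy-a_3\epsilon+O_3,\\ y_+&=-y+b_1xy+b_2y^2+b_3\epsilon+O_3,\\ y'_+&=Ay'+Q(x,y,\epsilon)+O_3 .\end{aligned}\tag{18}$$

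Here $\|A\|\le1-c$, and $Q$ is homogeneous of weight two. On $\mathcal P_0$ we have $a_1=a_3=h$ and $b_1=2$, so these three coefficients are positive nearby.

Since $\pm I-A$ are invertible, there is a polynomial $\Psi$ of weight two with

$$\Psi(x,-y,\epsilon)=A\Psi(x,y,\epsilon)+Q(x,y,\epsilon).$$

Put $\psi=y'-\Psi$, so that $\psi_+=A\psi+O_3$. Let $P(x,y)$ be obtained from the first two lines of (18) by substituting $y'=\Psi$ and dropping $O_4$. Then $P_\delta(Z)=P(\delta Z)/\delta$ satisfies (a).

For (c), the displacement in the coordinates $(x,y,y')$ is $(0,-2y,0)+O(\delta^2)$. On $\mathcal P_0$ we have $\partial Y/\partial y=\hat H^{-1}(\ell_1u+v)=v/2$, and $\hat\nu=|\hat w|=1$ at the origin when $\epsilon=0$. Smoothness in $\mathsf p$ gives (c).

**The second iterate.** Composing (18) with itself gives $S(Z)=Z+\delta\mathcal V(Z)+O(\delta^2)$, with

$$\mathcal V(Z)=2\big(a_1Z_2^2-a_3,\ -b_1Z_1Z_2\big).$$

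On $\{Z_2>0\}$ this field has the first integral

$$\mathcal I=\tfrac12b_1Z_1^2+\tfrac12a_1Z_2^2-a_3\log Z_2 .$$

Its minimum $Z^0=(0,\sqrt{a_3/a_1})$ is nondegenerate, and $D\mathcal V(Z^0)$ is invertible. By continuity of $\Gamma$, it remains to compute $\Gamma$ on $\mathcal P_0$.

**The damping coefficient.** On $\mathcal P_0$, (17) gives $\Psi=(y^2-\epsilon)\ell'$. Put $X=x+\ell_1y$ and $L=1+|\ell'|^2$. After substituting $y'=\Psi$,

$$\phi=\phi_3+O_4,\qquad \phi_3=y^2-\epsilon-(2y^2+\epsilon)X,\qquad \hat\nu=1-X+X^2-L(y^2-\epsilon)+O_3 .$$

Hence

$$P(x,y)=\big(x+h\phi_3,\ \ -y+2yX-2yX^2+2Ly(y^2-\epsilon)+2\ell_1\phi_3\big).$$

At the two points $(\pm\frac12h\ell_1\delta^3,\ \pm\delta+\ell_1\delta^2)$ we have $\phi_3=\mp\ell_1\delta^3+O(\delta^4)$, and $P$ exchanges these points up to $O(\delta^4)$. Since $D\mathcal V(Z^0)$ is invertible, the exact two-cycle lies within $O(\delta^3)$ of them. Along it,

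$$DP=\begin{pmatrix}1-3h\delta^2&\pm2h\delta+O(\delta^2)\\ \pm2\delta+O(\delta^2)&-1\pm8\ell_1\delta+(4L-12\ell_1^2)\delta^2\end{pmatrix}+O(\delta^3).$$

The two determinants are $-1\pm8\ell_1\delta+(4L-12\ell_1^2-h)\delta^2+O(\delta^3)$. Their product is

$$1-2(4L+20\ell_1^2-h)\delta^2+O(\delta^3)=1-2\gamma\delta^2+O(\delta^3).\qquad∎$$

### B.2 Proof of Theorem 2

Let $\pi_k$ be the nearest point of $\mathcal M$ to $z_k$, and set

$$t_k=|\pi_k-z^*(\lambda_k)|,\qquad \mathsf p_k=(\pi_k,\lambda_k,\mu_k),\qquad \epsilon_k=\delta_k^2=\tfrac12\rho\mu_k\Lambda(\lambda_k).$$

Define $Y_k$ from $z_k$ by (16). Let $(Z_k,\psi_k)$ be its coordinates from Lemma 4, and let $W_k=W(Z_k;\mathsf p_k,\delta_k)$ when $k-k_0$ is even. The open set in the theorem consists of the states with $\lambda_{k_0}$ in the relative interior of $\mathcal L$ and

$$t_{k_0}<\tau_{k_0}\delta_{k_0},\qquad |\psi_{k_0}|<\delta_{k_0}^3,\qquad W_{k_0}<\tau_{k_0}^2 .$$

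For each such $\lambda_{k_0}$, it contains the state with $t=0$, $\psi=0$ and $Z=Z^*$.

The definition of $\tau_k$ gives

$$\delta_k=O(\tau_k),\qquad \beta_k=O(\tau_k\delta_k^2),\qquad 1/k=O(\tau_k\delta_k^3).\tag{19}$$

Call $k$ *good* if $\lambda_k\in\mathcal L$, $t_k\le\delta_k$, $|Z_k|\le2$ and $|\psi_k|\le\delta_k^2$. We drop the index on $\mu,\delta,\tau$ in one-step estimates.

**Step 1: One step from a good index.** Let $\operatorname{grad}$ denote the gradient along $\mathcal M$, and take components at $\pi_k$. We have $|w_k|\asymp\mu$, and the tangential part of $w_k$ is $O(\mu^2)$. The tangential part of $G(z_k)\lambda_k$ is $\operatorname{grad}F_{\lambda_k}(\pi_k)+O(\mu)=O(t_k+\mu)$. Inserting these estimates and Assumption 2 in the definition of $\nu_k$ gives

$$\begin{aligned}\tfrac12\Lambda\mu\,\nu_k(\lambda_k)&=\hat\nu(Y_k)+O(\mu t_k+\mu^2),\\ N^\top d_k(\lambda_k)/|g|&=\mathcal T(Y_k)-Y_k+O(\mu t_k+\mu^2),\\ (I-NN^\top)d_k(\lambda_k)&=-\operatorname{grad}F_{\lambda_k}(\pi_k)+O(\mu).\end{aligned}\tag{20}$$

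The multiplier is positive because $\hat\nu=1+O(\delta)$.

By Lemma 4(c), $d_k(\lambda_k)=O(\delta)$. Lemma 2(a) gives $\hat\lambda_k-\lambda_k=O(\delta)$, and so $\Delta\lambda_k=O(\tau\delta^3)$. Thus (20) also holds for $\nu_k$ and $d_k$, with an additional error $O(\tau\delta^3)$. By (19), each of $\mu_k,\delta_k,\tau_k$ changes in one step by a factor $1+O(\tau\delta^3)$.

The derivative of the nearest-point map at $z_k$ is $I-NN^\top+O(\mu)$. Hence

$$\pi_{k+1}=\pi_k-\mu\operatorname{grad}F_{\lambda_k}(\pi_k)+O(\mu^2).$$

By (R1), this gradient step contracts the distance to $z^*(\lambda_k)$. Therefore

$$t_{k+1}\le(1-c\delta^2)t_k+C\tau\delta^3,\qquad |\Delta\mathsf p_k|\le C(\delta^2t_k+\tau\delta^3).\tag{21}$$

We have $z_{k+1}-\pi_{k+1}=z_k-\pi_k+\mu d_k-\Delta\pi_k$ and $N(\pi_{k+1})^\top\Delta\pi_k=O(|\Delta\pi_k|^2)$. It follows that

$$Y_{k+1}=\mathcal T(Y_k;\mathsf p_k,\epsilon_k)+O(\delta^2t_k+\tau\delta^3).$$

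Lemma 4(a) and the smooth dependence of the coordinates on the parameters give

$$|\psi_{k+1}|\le(1-c)|\psi_k|+C\delta^3,\qquad Z_{k+1}=P_\delta(Z_k)+O(|\psi_k|+\delta t_k+\tau\delta^2).\tag{22}$$

**Step 2: The indices remain good.** The constants in (21) and (22) do not depend on $\tau_*$. Take $\tau_*$ small, and suppose all earlier indices are good. Induction in (21) and (22) gives

$$t_k\le C\tau_k\delta_k,\qquad |\psi_k|\le C\delta_k^3.\tag{23}$$

The error for $Z_{k+1}$ in (22) is then $O(\tau\delta^2)$. Over two steps, $Z_{k+2}=S(Z_k)+O(\tau\delta^2)$. By Lemma 3, for $k-k_0$ even,

$$\sqrt{W_{k+2}}\le(1-c\delta_k^2)\sqrt{W_k}+C\tau_k\delta_k^2 .$$

A further induction gives $\sqrt{W_k}\le C\tau_k$. Since $Z^*=(0,1)+O(\delta_k)$ and $P_0(Z)=(Z_1,-Z_2)$, for both parities we obtain

$$Z_k=\big(0,(-1)^{k-k_0}\big)+O(\tau_k).\tag{24}$$

For small $\tau_*$, (23) and (24) imply that $k$ is good whenever $\lambda_k\in\mathcal L$. This closes the induction.

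We have $|e_k|\le t_k+C\mu_k=O(\tau_k\delta_k)$. The rest of part (i) follows from (20), (23), (24) and Lemmas 1 and 4(c).

**Step 3: The drift.** Since $\hat\lambda_k-\lambda_k=O(\delta)$, the point $\hat\lambda_k$ is in the relative interior of the simplex, so $\zeta_k=0$. Write $d_k=\varsigma|g|\delta v+O(\tau\delta)$ with $\varsigma=\pm1$. By (8) and part (i),

$$n_k=u-\varsigma\delta v+O(\tau\delta),\qquad \rho w_k=|g|\delta^2u+O(\tau\delta^2).$$

As in Lemma 2(b), equation (7) holds at $\lambda=\lambda_{k+1}$ with $\vartheta=\vartheta'=1$. It reads

$$\Big[\Sigma+\varsigma\delta J^\top(uv^\top+vu^\top)J+O(\tau\delta)\Big](\hat\lambda_k-\lambda_{k+1})=J^\top d_k+(1-\chi)|g|\delta^2J^\top u+O(\tau\delta^2).$$

Invert the bracket to first order. Since $\varsigma^2=1$ and $\delta^2=\rho\mu\Lambda/2$, the remainder in Lemma 2(b) is

$$R_k=\rho\mu_kV(\lambda_k)+O(\tau_k\mu_k).$$

Finally, $s_k=O(\delta)$, $e_{k+1}=O(\tau\delta)$ and $|\Delta r_k|=O(r_k/k)$. By (19), the error in Lemma 2(c) is $O(\tau_k\mu_k\beta_k)$. We also have

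$$r_k\mu_k=\beta_k(1+O(\tau_k)),\qquad \Sigma_k^{-1}\Sigma=I+O(\tau_k),\qquad \xi_k-\lambda_k=O(\beta_k/\sqrt{\mu_k})=O(\tau_k).$$

Substituting these estimates in Lemma 2(c) gives (5). ∎
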